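# Which Analytic Networks Can Share a Remainder? Limits of Exact Identification for the Maximally Influential Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximally influential feature (MIF) of Wibisono and Wang is the feature of a text or image with the largest causal effect when the rest of the treatment, its remainder, is held fixed. Each feature has its own remainder, but the MIF algorithm trains a network against a single shared one, under a balance assumption. We determine how far this assumption can reach. We work in one content–context stratum, with their orthogonal remainder, a positive $C^1$ treatment density on a connected $d$-dimensional space, and a real-analytic network whose last layer is free.

First, balance cannot be weakened: without it, the unbudgeted population algorithm misses the MIF for some bounded outcome regression. Second, a balanced last hidden layer has at most $d+1$ affinely independent units, whatever the depth and the density, and this bound is attained. The bound comes from a necessary and sufficient condition for balance, valid for four or more such units, which forces the layer to preserve angles in one of three model geometries. Third, a nonlinear network on $\mathbb R^d$ of Jacobian rank at least two is, after almost every linear change of its input, unbalanced for all such densities at once. These results concern exact balance only.

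## 1 Introduction

A clinic manager is rewriting the message that reminds patients of their appointments. She has an archive of past messages and knows who attended. Warm messages seem to work better, but they also tend to be short and to name the doctor. She wants to know which property of the wording would raise attendance if nothing else changed.

Wibisono and Wang (2026) turn this question into a causal query. A score $f$ measures a feature of the message, and a remainder $R_f$ records everything else. The effect of $f$ compares high and low scores among messages with the same remainder. The *maximally influential feature* (MIF) has the largest effect.

**One remainder for many features.** The remainder changes with the feature, so a direct search needs a new outcome regression for each candidate. The MIF algorithm fits one regression, on a shared content representation $R$ and the context $X$, and then trains a neural score on the residuals. This step rests on their Assumption 4:

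$$
\mathbb E\{f\mid R_f,X\}=\mathbb E\{f\mid R,X\}\qquad\text{for every candidate } f.
$$

For the manager, warmth must be unrelated to length and to every other property of the wording. The same must hold for every other score the network can express.

**How rich can the search be?** Linear scores of an isotropic Gaussian treatment satisfy the assumption. One might hope that a deep network, paired with a suitable treatment distribution, could satisfy it over a much richer class. One might also hope that a weaker assumption would suffice, since the algorithm only needs to find the right maximizer. We show that both hopes fail.

**Contributions.** Our results are for one stratum of $(R,X)$, the orthogonal remainder, a positive $C^1$ density in dimension $d$, and an analytic network with a free last layer. Width counts affinely independent units in the last hidden layer, and rank refers to that layer's Jacobian.

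1. Balance is necessary and sufficient for the unbudgeted population algorithm to be correct for every bounded outcome regression (Proposition 1).
2. We characterize balanced layers of rank at least two, apart from one exceptional law that occurs only at widths two and three (Proposition 2). An example shows that the exception cannot be removed.
3. The largest balanced width is $d+1$. On a Euclidean domain with $d\ge3$, a balanced layer of rank $d$ can draw only spherical or flat decision boundaries (Proposition 3).
4. If a network on $\mathbb R^d$ of rank at least two stays balanced as its first layer varies, then it is affine and the treatment is an isotropic Gaussian (Proposition 4).

### 1.1 Related work

Three lines of work are closest to ours.

**Features of text as treatments.** Fong and Grimmer (2023) and Lin, Morency and Ben-Michael (2025) study how other properties of a text bias the effect of a chosen feature. Wibisono and Wang (2026) search over features and prove that balance suffices for a shared remainder. They do not ask which search classes are balanced, and we know of no later answer. Our results delimit the hypothesis of their theorems and do not contradict them.

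**Characterization by independence.** For linear scores, our question is the classical one of Kac (1939) and Bernstein (1941). Courtade (2024) treats measures that split along general families of linear subspaces. Gyotoku (2026) uses web geometry to find the laws whose independence a given planar map preserves. In our problem, both the map and the law are unknown.

The families in Table 1 are not new. Ruben and Miles (1980) singled them out among isotropic laws by a different independence property; see also Kabluchko, Thäle and Zaporozhets (2020). Example II uses their factorization. The last steps of Appendix B resemble computations for diffusions with polynomial coefficients (Bakry, Orevkov and Zani, 2021). We assume neither isotropy nor polynomial structure, and deriving that structure is the main step of our proof.

**Orthogonal coordinates.** Without a geometric constraint, independent coordinates can be manufactured from conditional quantiles (Hyvärinen and Pajunen, 1999). Gresele et al. (2021) therefore impose orthogonality. Buchholz, Besserve and Schölkopf (2022) use Liouville's theorem to identify conformal mixing maps, and they note that polar coordinates give many solutions for rotation-invariant laws. We use both ideas. In their identification theorem conformality is a hypothesis, whereas here it follows from balance.

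### 1.2 Organization of the paper

Section 2 gives the setup and results. Section 3 works through examples, and Section 4 discusses limitations. Proofs are in the supplementary materials.

## 2 Limits of a shared remainder

### 2.1 Setup, feature paths, and the two objectives

**Treatment and outcome.** Fix one stratum of $(R,X)$ and condition on it throughout. Let $A$ be the modifiable part of the treatment. We keep the consistency and unconfoundedness assumptions of Wibisono and Wang, so the mean potential outcome is $\mu(a)=\mathbb E(Y\mid A=a)$.

**Assumption 1 (Treatment distribution).** *$A$ has a positive $C^1$ density $p$ on a connected real-analytic Riemannian manifold $\Omega$ of dimension $d$, without boundary.*

The main case is an open subset of $\mathbb R^d$. The general form also covers embeddings that lie on a sphere or another analytic submanifold, and $d$ is then the intrinsic dimension.

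**Assumption 2 (Hidden layer).** *The map $\phi:\Omega\to\mathbb R^k$ is real-analytic, and $1,\phi_1,\dots,\phi_k$ are linearly independent.*

This covers the last hidden layer of any tanh, sigmoid, softplus or GELU network, once redundant units are deleted. We call $k$ the *width*. The *rank* $r$ is the largest rank of the Jacobian $D\phi$. Write $Z=\phi(A)$ and $g_\theta=\theta^\top\phi$.

**The search class.** Fix $0<\epsilon<1/2$, and let $\sigma$ be the logistic function. The class $\mathcal F_\phi$ consists of the sigmoid scores and their hard-threshold limits,

$$
\epsilon+(1-2\epsilon)\,\sigma(g_\theta-t),\qquad \epsilon+(1-2\epsilon)\,\mathbf 1\{g_\theta>t\},
$$

indexed by $\theta\ne0$ and $t\in\mathbb R$.

**The orthogonal remainder.** Wibisono and Wang (2026, Appendix B) construct exact remainders whose strata are connected curves tangent to the gradient of the score. Accordingly, a *feature path* of $g_\theta$ is a maximal integral curve of

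$$
V_\theta=\nabla g_\theta/|\nabla g_\theta|^2
$$

in $\{\nabla g_\theta\ne0\}$. This set has probability one, because a nonzero analytic function has a null zero set. The remainder $U_\theta$ of a score indexed by $\theta$ is the path through $A$. Whenever their orthogonal coordinates exist, their remainder is a recoding of $U_\theta$.

Let $I_\theta$ be the interior of the interval $g_\theta(\Omega)$. A path is *complete* if $g_\theta$ maps it onto $I_\theta$.

**The two objectives.** The variance-weighted causal contrast and the objective used by the algorithm are, respectively,

$$
\widetilde\Delta(f)=\mathbb E[\mu\,\{f-\mathbb E(f\mid U_\theta)\}],\qquad J(f)=\mathbb E[\mu\,\{f-\mathbb Ef\}],
$$

with all functions evaluated at $A$. An MIF maximizes $\widetilde\Delta$ over $\mathcal F_\phi$. The layer is *balanced* if $\mathbb E(f\mid U_\theta)=\mathbb Ef$ for every sigmoid score. This is their Assumption 4 within the stratum.

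### 2.2 Balance cannot be weakened

**Proposition 1 (Necessity of balance).** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) The layer is balanced.*

*(b) For every $\theta\ne0$, $g_\theta(A)$ is independent of $U_\theta$.*

*(c) For every bounded measurable $\mu$, every maximizer of $J$ over $\mathcal F_\phi$ is an MIF.*

*If these fail, then for some bounded $\mu$ a member of $\mathcal F_\phi$ is the almost surely unique maximizer of $J$ and is not an MIF. Also, for some bounded $\mu$, a sigmoid score has $J(f)>0>\widetilde\Delta(f)$.*

The proof is in Appendix A. It shows that balance for $(\theta,t)$ in a small ball around zero already implies (b), so bounding the last-layer weights does not avoid the restrictions below.

### 2.3 Characterization of balanced layers

Table 1 lists the laws that a balanced layer of rank at least two can have.

**Table 1.** The model laws $P_{\kappa,\lambda}$ on $\mathbb R^k$, $k\ge2$.

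| $\kappa$ | $\lambda$ | Law |
|---|---|---|
| $0$ | $1$ | Standard Gaussian |
| $1$ | $\lambda>-1$ | Student, density $\propto(1+\lvert z\rvert^2)^{-(\lambda+k+1)/2}$ |
| $-1$ | $\lambda>k-1$ | Pearson II, density $\propto(1-\lvert z\rvert^2)^{(\lambda-k-1)/2}$ on the unit ball |
| $-1$ | $\lambda=k-1$ | Uniform on the unit sphere |

For $\kappa=\pm1$, each unit projection has density proportional to $(1+\kappa t^2)^{-\kappa\lambda/2-1}$, whatever $k$ is. We call $P_{-1,2}$ the *exceptional law*. Its projections are uniform, and it exists only for $k\le3$.

**Proposition 2 (Balanced layers).** *Under Assumptions 1 and 2, let $\phi$ be balanced with $r\ge2$. After an invertible affine change of its outputs, the following hold.*

*(a) $Z$ has one of the laws $P_{\kappa,\lambda}$.*

*(b) Unless this law is exceptional, there is a positive analytic function $\tau$ on $\{D\phi\ne0\}$ such that, for all $i,j$,*

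$$
\tau\,\langle\nabla\phi_i,\nabla\phi_j\rangle=\delta_{ij}+\kappa\,\phi_i\phi_j,\tag{1}
$$

$$
\operatorname{div}(p\,\tau\nabla\phi_j)=-\lambda\,p\,\phi_j.\tag{2}
$$

*(c) For every $\theta\ne0$, almost every feature path is complete.*

*Conversely, a layer satisfying (1), (2) and (c) is balanced.*

The proof is in Appendices B and C. Equation (1) says that $\phi$ preserves angles between directions orthogonal to its fibers, when the output space carries the inverse metric $I+\kappa zz^\top$. This geometry is flat for $\kappa=0$, hyperbolic for $\kappa=1$, and spherical for $\kappa=-1$. The density $p$ does not appear in (1), so outside the exceptional case no choice of treatment distribution can make up for a network that violates it.

**Idea of the proof.** Under balance, the derivative of the log density of $g_\theta(A)$ can be computed from any single point of the level set. At that point, the answer is a rational function of $\theta$ whose complex poles are the zeros of $|\nabla g_\theta|^2$. The answers from different points must agree. This forces all the poles onto one quadric, which gives (1).

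### 2.4 Width and shape of the search class

**Proposition 3 (Sharp width bound).** *Under Assumptions 1 and 2, let $\phi$ be balanced.*

*(a) We have $k\le r+1\le d+1$. For every $d\ge2$, the width $d+1$ is attained with $\Omega=\mathbb R^d$.*

*(b) If $\Omega$ is open in Euclidean $\mathbb R^d$ and $r=d\ge3$, then every decision boundary $\{g_\theta=t\}$ lies in a sphere or a hyperplane.*

The proof is in Appendix D. By part (a), a balanced layer with $k\ge4$ has $r\ge3$, so Proposition 2 gives a necessary and sufficient condition at all these widths.

If the clinic describes style by four coordinates, a last hidden layer with six independent units is already too wide. Measuring orthogonality in a different analytic metric does not help, since part (a) covers all of them.

### 2.5 Standard networks

Call an analytic layer on $\mathbb R^d$ *never balanced* if it is unbalanced for every connected open $\Omega\subseteq\mathbb R^d$, with the Euclidean metric, and every positive $C^1$ density on $\Omega$.

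**Proposition 4 (Standard networks).** *Let $\phi$ satisfy Assumption 2 on all of $\mathbb R^d$, with $r\ge2$.*

*(a) If $\phi$ is not affine, then $a\mapsto\phi(La)$ is never balanced for Lebesgue-almost every $d\times d$ matrix $L$.*

*(b) Suppose $\phi$ has two units $\psi(w_j^\top a+c_j)$, where $w_1,w_2$ are linearly independent and $\psi$ is analytic and not affine. Then $\phi$ is never balanced.*

*(c) Suppose that, for one such $\Omega$ and $p$, the layer $a\mapsto\phi(La)$ is balanced for every invertible $L$ in a nonempty open set. Then $\phi$ is affine and $A$ is Gaussian with covariance proportional to the identity.*

The proof is in Appendix E. Replacing $a$ by $La$ only changes the first-layer weights, so part (c) applies whenever those weights are trained freely. Part (b) shows that freezing them does not help a network with one hidden layer.

## 3 Worked examples

The first three examples show that the propositions are sharp. The fourth shows that imbalance can be costly.

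### 3.1 Example I: The largest width

**Construction.** On $\mathbb R^d$, $d\ge2$, take

$$
\phi(a)=\frac{(2a,\ |a|^2-1)}{1+|a|^2},\qquad p(a)\propto(1+|a|^2)^{-d}.
$$

**Result.** This is the inverse stereographic projection, and $Z$ is uniform on the unit sphere in $\mathbb R^{d+1}$. The map is conformal, so it sends feature paths to the meridians with axis $\theta$. At most one meridian is cut by the omitted point, and it has probability zero. Latitude is independent of the meridian. Hence the layer is balanced, with width $d+1$.

The same argument applies to $\phi(a)=a/|a|$ on $\mathbb R^d\setminus\{0\}$ with a rotation-invariant density. That layer has rank $d-1$ and conical decision boundaries. The rank condition in Proposition 3(b) is therefore needed.

### 3.2 Example II: Every model law occurs

**Construction.** Let $Z$ have one of the densities in Table 1, with $k=d$. Put

$$
\phi_*(a)=\frac{2a}{1-\kappa|a|^2},
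$$

on the unit ball if $\kappa=\pm1$ and on $\mathbb R^d$ if $\kappa=0$. This is a diffeomorphism onto $\{1+\kappa|z|^2>0\}$. Set $A=\phi_*^{-1}(Z)$.

**Result.** The ratio of radial to tangential stretch is $(1+\kappa|\phi_*|^2)^{1/2}$, which gives (1). By symmetry, take $\theta$ to be the first coordinate vector and write $z=(t,y)$. Along a path, $\dot y=\kappa ty/(1+\kappa t^2)$, so the paths are labelled by $U=y/\sqrt{1+\kappa t^2}$. The identity

$$
1+\kappa|z|^2=(1+\kappa t^2)(1+\kappa|U|^2)
$$

shows that the density of $(t,U)$ factorizes when $\kappa=\pm1$. The Gaussian case is immediate. Thus $\phi_*$ is balanced.

### 3.3 Example III: The exceptional law

**Construction.** Let $\Omega$ be the three-dimensional space of oriented orthonormal frames of the hyperbolic plane. Choose a metric that gives unequal lengths to motion along the two frame vectors. Let $\phi$ record the base point in the Klein disk.

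**Result.** Appendix F gives a density for which this layer is balanced and violates (1). The exception in Proposition 2(b) is therefore necessary under Assumption 1.

### 3.4 Example IV: The cost of imbalance

**Construction.** Let $A\sim\mathcal N\{0,\operatorname{diag}(1,\delta^2)\}$, $\phi(a)=a$, and $\mu(a)=a_1+a_2$.

**Result.** The maximizer of $J$ thresholds $g=A_1+A_2$ at zero. Its remainder is $U=A_1-A_2$, and Gaussian regression gives

$$
\widetilde\Delta=(1-2\epsilon)\frac{\operatorname{Var}(g\mid U)}{\sqrt{2\pi\operatorname{Var}(g)}}=\frac{1-2\epsilon}{\sqrt{2\pi}}\cdot\frac{4\delta^2}{(1+\delta^2)^{3/2}}.
$$

Thresholding $A_1$ gives $(1-2\epsilon)/\sqrt{2\pi}$. Even with unlimited data, the algorithm obtains at most a fraction $4\delta^2$ of the best contrast.

## 4 Discussion

A shared remainder identifies the MIF for every outcome only when the hidden layer is narrow and has a special geometry. Wibisono and Wang observe that, without balance, their reweighting still identifies a bundled policy, in which other properties move together with the feature. In our setting, that is the interpretation that remains valid for ordinary nonlinear networks. An analyst who wants the isolated effect should evaluate the selected feature against its own remainder.

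The results have limits. They give no lower bound on the size of the imbalance, and a wide network might be nearly balanced. They do not cover ReLU networks, discrete treatments, or non-orthogonal remainders. The necessity statement concerns the unbudgeted search. Finally, we have not listed all solutions of (1) and (2) when $r<d$, nor all balanced layers with the exceptional law.

---

# Supplementary Materials

## A Feature paths and the proof of Proposition 1

**Lemma 1.** *Fix $\theta\ne0$, and put $h_\theta=\operatorname{div}(pV_\theta)/p$ on $\{\nabla g_\theta\ne0\}$. Then $g_\theta(A)$ is independent of $U_\theta$ if and only if almost every path is complete and $h_\theta$ is a function of $g_\theta$. In that case, $g_\theta(A)$ has a positive $C^1$ density $q_\theta$ on $I_\theta$, and $h_\theta=(q_\theta'/q_\theta)\circ g_\theta$.*

*Proof.* Drop the subscript. Every path crosses a rational level of $g$, and it crosses each level at most once. Enumerate the rationals, and label a path by its crossing point on the first such level. This makes $U$ a Borel map into countably many hypersurfaces.

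Parametrize a path $\gamma$ by $g\{\gamma(t)\}=t$, for $t$ in an open interval $I_\gamma\subseteq I$. The flow from each hypersurface is a diffeomorphism onto its image. By Liouville's formula, its Jacobian has logarithmic $t$-derivative $\operatorname{div}V$. Hence the conditional density $w_\gamma$ of $g(A)$ on $\gamma$ is positive and $C^1$ on $I_\gamma$, and

$$
(\log w_\gamma)'(t)=h\{\gamma(t)\}.
$$

Independence means that $I_\gamma$ and $w_\gamma$ are almost surely constant, which the two stated conditions ensure. Conversely, under independence the common interval is $I$, because $g(A)$ has support $\overline I$. Then $h=(q'/q)\circ g$ almost everywhere, and hence everywhere by continuity. ∎

*Proof of Proposition 1.* Condition (b) implies (a). It also implies (c), because it gives $J=\widetilde\Delta$ on $\mathcal F_\phi$.

Assume (a), and fix $\theta$. The function $t\mapsto\mathbb E\{\sigma(g-t)\mid U\}$ is analytic. It is the conditional survival function of $g(A)$ plus independent logistic noise. Almost surely, it agrees with the unconditional survival function at all rationals near zero, and therefore everywhere. The logistic characteristic function has no zeros, so (b) follows.

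Next fix $\theta$ and $s<t$ in $I_\theta$. Let $f_s,f_t$ be the two hard thresholds, and put $\pi_{s,t}=\mathbb P(s<g\le t\mid U)$. For sets $E_1\subseteq\{g>t\}$ and $E_0\subseteq\{g\le s\}$ of positive probability, take

$$
\mu=\frac{\mathbf 1_{E_1}}{\mathbb P(E_1)}-\frac{\mathbf 1_{E_0}}{\mathbb P(E_0)}.
$$

Then

$$
\widetilde\Delta(f_t)-\widetilde\Delta(f_s)=(1-2\epsilon)\{\mathbb E(\pi_{s,t}\mid E_1)-\mathbb E(\pi_{s,t}\mid E_0)\}.\tag{3}
$$

Suppose (3) always vanishes. Then $\pi_{s,t}$ is almost surely a constant $c_{s,t}$ on $\{g\notin(s,t]\}$. A path with $|I_\gamma|>t-s$ gives this event positive conditional probability. So, outside one null set of paths, $\pi_{s,t}=c_{s,t}$ for all rational $s<t$ in $I_\theta$ with $t-s<|I_\gamma|$. Any two of the remaining paths give equal mass to all sufficiently short rational intervals. Their conditional laws therefore coincide, which is independence.

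If (b) fails, some choice thus makes (3) nonzero. Let $f$ be the threshold with the smaller contrast, and replace $\mu$ by $\mu+\delta(f-\mathbb Ef)$ with $\delta>0$. The new regression has mean zero. It is positive where $f=1-\epsilon$ and negative elsewhere, so $f$ is the almost surely unique maximizer of $J$. For small $\delta$, it still has the smaller contrast. Hence (c) fails in the stated way.

For the sign claim, take an unbalanced sigmoid score $f$. The variables $x=f-\mathbb E(f\mid U)$ and $y=\mathbb E(f\mid U)-\mathbb Ef$ are bounded and orthogonal. Imbalance gives $y\ne0$, and $x\ne0$ because $f$ increases strictly along paths. Then $\mu=2y/\mathbb Ey^2-x/\mathbb Ex^2$ gives $J(f)=1$ and $\widetilde\Delta(f)=-1$. ∎

## B Balanced layers with two units

We first prove a version of the classical theorem on separately rational functions (see Bochner and Martin, 1948).

**Lemma 2.** *Let $F$ be continuous on an open box. Suppose that, on every axis-parallel segment, $F$ is a ratio of polynomials of degree at most $n$. Then $F$ is rational on some nonempty open sub-box.*

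*Proof.* Use induction on the dimension, the case of dimension one being trivial. Write points as $(x,y)$ with $x$ scalar. List $1,x,\dots,x^n,F,xF,\dots,x^nF$ as $v_1,\dots,v_{2n+2}$. For each $y$, these are linearly dependent functions of $x$.

Let $j$ be the largest index such that $v_1,\dots,v_j$ are independent for some $y_0$. Then $n+1\le j\le2n+1$. Choose $x_1,\dots,x_j$ so that the $j\times j$ matrix $\{v_i(x_l,y)\}$ is invertible at $y_0$, and hence on a box around $y_0$. On that box,

$$
v_{j+1}=\sum_{i\le j}c_i(y)v_i,
$$

and Cramer's rule makes each $c_i$ rational in the values $F(x_l,y)$. Apply the induction hypothesis $j$ times, shrinking the box, to make all these values rational in $y$. In the displayed relation, the coefficient of $F$ is a monic polynomial in $x$, so we can solve for $F$ on a sub-box. ∎

Define a quadratic form and a cubic form in $\theta$ by

$$
G_a(\theta)=|\nabla g_\theta(a)|^2,\qquad C_a(\theta)=\langle\nabla g_\theta,\nabla|\nabla g_\theta|^2\rangle(a).
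$$

**Lemma 3.** *Let $\phi$ be balanced with $k=r=2$. Then $G_a$ divides $C_a$ for all $a$ in an open set of full measure. After an invertible affine change, $Z\sim P_{\kappa,\lambda}$ for some $(\kappa,\lambda)$. Unless this law is exceptional, (1) and (2) hold on an open set of full measure, with $\tau$ positive and analytic.*

*Proof.* Let $\Omega'$ be the open set of full measure on which $D\phi$ has rank two. The set $\mathcal D=\phi(\Omega')$ is open, and $Z$ has a density $q$.

Write $H(\theta,t)=q_\theta'(t)/q_\theta(t)$ and $b_j=\operatorname{div}(p\nabla\phi_j)/p$. For $a\in\Omega'$ and $\theta\ne0$, Proposition 1 and Lemma 1 give

$$
H\{\theta,\theta^\top\phi(a)\}=\frac{\theta^\top b(a)}{G_a(\theta)}-\frac{C_a(\theta)}{G_a(\theta)^2}.\tag{4}
$$

**Step 1: $H$ is rational.** Let $\Pi_z=\{(\theta,\theta^\top z):\theta\ne0\}$, a punctured plane in $\mathbb R^3$, and let $\mathcal W=\bigcup_{z\in\mathcal D}\Pi_z$. The map $(\theta,a)\mapsto(\theta,\theta^\top\phi(a))$ is a submersion from $(\mathbb R^2\setminus\{0\})\times\Omega'$ onto $\mathcal W$. So $\mathcal W$ is open and, by (4), $H$ is continuous on it.

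Two vectors $w,e\in\mathbb R^3$ with independent $\theta$-parts lie in a unique $\Pi_z$, and $z$ depends continuously on them. Fix $w_0\in\mathcal W$. The vectors $e$ with $z(w_0,e)\in\mathcal D$ form a nonempty open set, which contains a basis $e_1,e_2,e_3$. For $w$ near $w_0$, each line $w+\mathbb Re_i$ lies in some $\Pi_z$ with $z\in\mathcal D$. On that line, (4) is a ratio of polynomials of degree at most four. By Lemma 2, there are coprime polynomials $N$ and $T\ne0$ with $TH=N$ on a nonempty open subset of $\mathcal W$.

If $TH=N$ on an open piece of $\Pi_z$, with $z\in\mathcal D$, then (4) extends the identity to all of $\Pi_z$. It thus holds on $\Pi_z$ for a nonempty open set of $z$. The union of these planes is open. It meets every other $\Pi_{z'}$, since any two planes through the origin share a line. Hence $TH=N$ throughout $\mathcal W$.

Suppose $N=0$. Then (4) gives $G_a\mid C_a$. Since $\theta^\top\mathcal D$ is dense in $I_\theta$, every $q_\theta$ is constant, so $Z$ is bounded. Standardize it to have mean zero and covariance $I/3$. Every unit projection is then uniform on $(-1,1)$, and $Z\sim P_{-1,2}$ by the Cramér–Wold theorem. This proves the lemma when $N=0$.

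Assume from now on that $N\ne0$. Since $H$ is homogeneous of degree $-1$, the coprime polynomials $N,T$ are homogeneous, and $\deg T=\deg N+1$.

**Step 2: The poles form a conic.** For a homogeneous polynomial $F(\theta,t)$, write $F_z(\theta)=F(\theta,\theta^\top z)$. We use the following fact.

> ($*$) If finitely many homogeneous polynomials have no common factor, then, for $z$ outside finitely many lines, their restrictions $F_z$ have no common zero in $\mathbb C^2\setminus\{0\}$.

Indeed, the polynomials have finitely many common zeros $[\theta:t]$ in the complex projective plane. For each one, the real solutions $z$ of $\theta^\top z=t$ lie in a line.

Remove from $\Omega'$ the preimages of finitely many lines, so that $N_z$ and $T_z$ are nonzero and coprime at $z=\phi(a)$. The remaining set $\Omega''$ is open and has full measure. On it, (4) gives $T_z\mid G_a^2$. The form $G_a$ is positive definite, and hence irreducible over $\mathbb R$. Let $Q$ be the product of the distinct irreducible factors of $T$. Then

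$$
Q\{\theta,\theta^\top\phi(a)\}=\tau(a)\,G_a(\theta)^m,\qquad m=\tfrac12\deg Q\in\{1,2\},\tag{5}
$$

where $\tau$ is analytic and nowhere zero on $\Omega''$.

Suppose $m=2$, and let $\theta_*\ne0$ be a complex zero of $G_a$. At $(\theta_*,a)$, all first derivatives of the right side of (5) vanish. Differentiating in $a$ gives $\partial_tQ\cdot\theta_*^\top D\phi=0$, so $\partial_tQ=0$ because $D\phi$ has rank two. Differentiating in $\theta$ then gives $\nabla_\theta Q=0$. Thus the restricted partial derivatives of $Q$ have a common zero for every $z$ in the open set $\phi(\Omega'')$. But the partial derivatives of a squarefree homogeneous polynomial have no common factor. This contradicts ($*$).

So $m=1$, and we can write

$$
Q(\theta,t)=\theta^\top M\theta+2t\,u^\top\theta+\kappa t^2,\qquad \Gamma(z)=M+uz^\top+zu^\top+\kappa zz^\top,
$$

with $M$ symmetric. Equation (5) becomes

$$
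\tau\,\langle\nabla\phi_i,\nabla\phi_j\rangle=\Gamma_{ij}(\phi)\quad\text{on }\Omega''.\tag{6}
$$

For $z,z'\in\phi(\Omega'')$, the definite forms $Q_z$ and $Q_{z'}$ agree at any $\theta\perp z-z'$, so they have the same sign. Replacing $Q$ by $-Q$ if necessary, we have $\tau>0$.

**Step 3: The drift is affine.** On $\Omega''$ we have $V_\theta=\tau\nabla g_\theta/Q(\theta,g_\theta)$. Put $B_j=\operatorname{div}(p\tau\nabla\phi_j)/p$. Computing $h_\theta$ gives

$$
(QH+\partial_tQ)\{\theta,\theta^\top\phi(a)\}=\theta^\top B(a).
$$

Comparison with (4) shows that $G_a\mid C_a$.

The rational function $QN/T+\partial_tQ$ is zero or homogeneous of degree one, and it restricts to a polynomial on each of these planes. By ($*$), its denominator in lowest terms is constant. It therefore equals $c^\top\theta-\lambda t$ for some $c\in\mathbb R^2$ and $\lambda\in\mathbb R$. Hence

$$
B=c-\lambda\phi,\qquad \partial_t(Qq_\theta)=(c^\top\theta-\lambda t)\,q_\theta.\tag{7}
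$$

The second identity extends to all of $I_\theta$ by continuity.

**Step 4: The endpoints of $I_\theta$.** By (6), $Q(\theta,g_\theta)\,D\phi\,V_\theta=\Gamma(\phi)\theta$ on $\Omega''$, and by continuity this holds wherever $V_\theta$ is defined. Along any path $\gamma$, the curve $z(t)=\phi\{\gamma(t)\}$ thus satisfies

$$
Q(\theta,t)\,\dot z=\Gamma(z)\theta=M\theta+tu+(u^\top\theta+\kappa t)z.\tag{8}
$$

Suppose $t_1$ is a finite endpoint of $I_\theta$ and $Q(\theta,t_1)\ne0$. Near $t_1$, (8) is a regular linear differential equation. Since $Z$ has a density, some two complete paths give different solutions there, and these have different limits at $t_1$. Both limits lie in the closed convex hull of $\phi(\Omega)$, on its supporting line $\theta^\top z=t_1$. The hull therefore has an edge normal to $\theta$.

A planar convex set has at most countably many edges. So, for all but countably many directions $\theta$, every finite endpoint of $I_\theta$ is a zero of $Q(\theta,\cdot)$. Call these directions *good*.

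**Step 5: An equation for the density.** By (6), $\Gamma(Z)$ is almost surely positive definite. Let $\mathcal D^*$ be a component of $\{\Gamma\succ0\}$ with positive probability. The interval $\theta^\top\mathcal D^*$ meets $I_\theta$, and $Q(\theta,\cdot)>0$ on it. For good $\theta$, it is therefore contained in $I_\theta$.

Take $\chi\in C_c^\infty(\mathcal D^*)$. On a complete path, $Qq_\theta\,\chi\{z(t)\}$ has compact support in $I_\theta$, so its derivative integrates to zero. Use (7) and (8), and average over paths, to get

$$
\theta^\top\,\mathbb E\{\Gamma(Z)\nabla\chi(Z)+(c-\lambda Z)\chi(Z)\}=0.
$$

Good directions span $\mathbb R^2$, so the vector expectation vanishes.

Put $n(z)=u+\kappa z$. The row-wise divergence of $\Gamma$ is $3n$. Thus, as distributions on $\mathcal D^*$,

$$
\nabla q=q\,\omega,\qquad \omega=\Gamma^{-1}\ell,\qquad \ell(z)=c-\lambda z-3n(z).
$$

Since $\omega$ is smooth, repeated differentiation gives $q$ locally integrable weak derivatives of every order, so $q$ is smooth. It solves a linear differential equation along every curve, so it is positive throughout $\mathcal D^*$. Hence $\omega=\nabla\log q$, and $D\omega$ is symmetric.

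The derivative of $\Gamma$ in direction $v$ is $vn^\top+nv^\top$. Writing $\ell=\beta+\alpha z$, we obtain

$$
D\omega=(\alpha-n^\top\omega)\Gamma^{-1}-(\Gamma^{-1}n)\omega^\top.
$$

Symmetry forces $\det(n,\ell)=0$ on $\mathcal D^*$. Comparing coefficients gives $\det(u,\beta)=0$ and $\alpha u=\kappa\beta$. So either $n\equiv0$, or $\ell=2\nu n$ for a constant $\nu$. Since $\nabla\log\det\Gamma=2\Gamma^{-1}n$, the second case gives

$$
q\propto(\det\Gamma)^\nu\ \text{ on }\mathcal D^*,\qquad c-\lambda z=(2\nu+3)\,n(z).
$$

**Step 6: Integrability.** Affine changes of $z$ and positive rescalings of $(Q,\tau)$ preserve the form of these equations. When $\kappa\ne0$, use them to arrange $u=0$ and $\kappa=\pm1$. There are four cases.

*Case $\kappa=0$, $u=0$.* Here $\mathcal D^*=\mathbb R^2$ and $\nabla\log q=M^{-1}(c-\lambda z)$. Integrability gives $\lambda>0$, so $Z$ is Gaussian. Normalize to $\lambda=1$, $c=0$ and $M=I$.

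*Case $\kappa=0$, $u\ne0$.* Take $u=(0,1)^\top$. Then $M_{11}>0$, and $\mathcal D^*$ is the set where $\det\Gamma=M_{11}(M_{22}+2z_2)-(M_{12}+z_1)^2$ is positive. The integral of $q$ over $z_2$ is a positive multiple of $\int_0^\infty y^\nu\,dy=\infty$. This case is impossible.

*Case $\kappa=\pm1$, $M\succ0$.* Normalize to $M=I$. The set $\{\Gamma\succ0\}=\{1+\kappa|z|^2>0\}$ is connected, $c=0$, and $\nu=-(\kappa\lambda+3)/2$. Integrability gives the ranges of $\lambda$ in Table 1, so $Z\sim P_{\kappa,\lambda}$.

*Case $\kappa=\pm1$, $M\not\succ0$.* Since $M=\Gamma(z)-\kappa zz^\top$, we must have $\kappa=1$, and $M$ is positive on $z^\perp$ for $z\in\mathcal D^*$. Normalize to $M=\operatorname{diag}(1,-e)$ with $e\in\{0,1\}$. Then $\det\Gamma=z_2^2-e(1+z_1^2)$. Substituting $|z_2|=y\sqrt{1+z_1^2}$ gives

$$
\int_{\mathcal D^*}(\det\Gamma)^\nu\,dz=\int_{\mathbb R}(1+z_1^2)^{\nu+1/2}\,dz_1\int_{\sqrt e}^\infty(y^2-e)^\nu\,dy.
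$$

The first factor is finite only if $\nu<-1$, and the second then diverges at its lower limit. This case is also impossible.

In the two possible cases, (6) and (7) are exactly (1) and (2). ∎

## C Proof of Proposition 2

Call a pair $(\theta,\theta')$ *regular* if $\nabla g_\theta$ and $\nabla g_{\theta'}$ are linearly independent somewhere. Lemma 3 then applies to the layer $(g_\theta,g_{\theta'})$. Since $r\ge2$, regular pairs are dense. Moreover, any two nonzero vectors form regular pairs with a common third. To see this, choose a point of rank at least two where both gradients are nonzero, and a third gradient parallel to neither.

**The law.** Projections of different model laws are not affinely equivalent, as their supports, tails or boundary exponents differ. Hence there is a single $(\kappa,\lambda)$ such that, for all $\theta\ne0$,

$$
g_\theta(A)\overset{d}{=}m(\theta)+s(\theta)\,\xi,\qquad s(\theta)>0,
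$$

where $\xi$ is a unit projection of the planar law $P_{\kappa,\lambda}$. Set $m(0)=s(0)=0$. Both functions are continuous, because they are determined by the quartiles of $g_\theta(A)$.

On the span of a regular pair, $m$ is linear and $s^2$ is quadratic. By density, $m$ is additive and $s^2$ satisfies the parallelogram law on all of $\mathbb R^k$. So $m$ is linear and $s^2$ is a positive definite quadratic form. An affine change gives $m=0$ and $s(\theta)=|\theta|$.

If $\kappa=-1$, then $|Z|\le1$ almost surely and $\mathbb E|Z|^2=k/(\lambda+1)$, so $\lambda\ge k-1$. In every case, the Cramér–Wold theorem now gives $Z\sim P_{\kappa,\lambda}$.

**The equations.** Suppose the law is not exceptional. In an orthonormal basis for the span of a regular pair, the two-unit layer already has the model law. The affine change in Lemma 3 must then preserve the center and scale of every projection, so it is orthogonal. Equations (1) and (2) are invariant under orthogonal changes. They therefore hold for this two-unit layer, with a factor $\tau$ that might depend on the pair. Eliminating that factor gives

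$$
(|\theta|^2+\kappa g_\theta^2)\,|\nabla g_{\theta'}|^2=(|\theta'|^2+\kappa g_{\theta'}^2)\,|\nabla g_\theta|^2.
$$

By continuity, this holds for all pairs at all points. Sum over the standard basis vectors $\theta'$ and polarize in $\theta$. The result is (1), with

$$
\tau=\frac{k+\kappa|\phi|^2}{\sum_j|\nabla\phi_j|^2}>0.
$$

Each pair's factor equals this $\tau$ on an open set of full measure. Every coordinate vector belongs to a regular pair, so (2) follows by continuity. Part (c) follows from Lemma 1.

**The converse.** Wherever $\nabla g_\theta\ne0$, equations (1) and (2) give

$$
h_\theta=-\frac{(\lambda+2\kappa)\,g_\theta}{|\theta|^2+\kappa g_\theta^2}.
$$

This is a function of $g_\theta$, so (c) and Lemma 1 give balance. ∎

## D Proof of Proposition 3

**Part (a).** Suppose $r\ge2$. The exceptional law has $k\le3\le r+1$. Otherwise (1) holds, and $I+\kappa\phi\phi^\top$ has rank at least $k-1$, so $r\ge k-1$.

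Now suppose $r=1$ and $k\ge3$. Near a point where $D\phi\ne0$, write $\phi=\zeta\circ s$, with $s$ an analytic coordinate and $\zeta$ an analytic curve. Let $s_0$ be the value of $s$ at that point. By Assumption 2, the convex hull of $\phi(\Omega)$ has an interior point $z_*$. Choose $\theta\ne0$ orthogonal to both $\zeta'(s_0)$ and $z_*-\zeta(s_0)$.

Locally, $\nabla g_\theta=\{\theta^\top\zeta'(s)\}\nabla s$ vanishes exactly on the hypersurface $s=s_0$. The paths through a nonempty open set follow the gradient curves of $s$ and end on that hypersurface. They end at the level $\theta^\top z_*$, which lies in $I_\theta$. These paths are incomplete, contrary to Lemma 1. Hence $k\le r+1$ in all cases, and Example I attains the bound.

**Part (b).** Under the exceptional law, $\phi$ takes values in a plane or a two-dimensional sphere, so $r\le2$. Thus (1) holds here, and $k\in\{d,d+1\}$.

If $k=d$, let $\phi_*$ be the map of Example II. If $k=d+1$, the matrix in (1) is singular, so $\kappa=-1$ and $|\phi|=1$. In this case let $\phi_*$ be the map of Example I. In both cases, $\phi_*^{-1}\circ\phi$ is defined and has full rank on some ball. It is conformal there, because both maps satisfy (1).

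Liouville's theorem states that a smooth conformal map on a connected open subset of $\mathbb R^d$, $d\ge3$, is a composition of similarities and inversions. Let $\mathcal S=\operatorname{span}\{1,a_1,\dots,a_d,|a|^2\}$. The components of $\phi_*$ are ratios of elements of $\mathcal S$ with a common denominator, and composition with a similarity or an inversion preserves this form. Hence $w_0\phi_j=w_j$ on the ball, with $w_0,\dots,w_k\in\mathcal S$ and $w_0\not\equiv0$. By analyticity, this holds on $\Omega$.

Thus $w_0(g_\theta-t)$ is a nonzero element of $\mathcal S$. Its zero set lies in a sphere or a hyperplane. ∎

## E Proof of Proposition 4

**Part (a).** Choose a non-affine unit and a regular partner for it. Balance passes to sub-layers, so we may assume $k=r=2$. For $x\in\mathbb R^d$ and a symmetric matrix $S$, define

$$
G(\theta)=\nabla g_\theta^\top S\,\nabla g_\theta,\qquad C(\theta)=2\,(S\nabla g_\theta)^\top\nabla^2g_\theta\,(S\nabla g_\theta),
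$$

with derivatives evaluated at $x$. For $x=La$ and $S=LL^\top$, these are the forms $G_a$ and $C_a$ of the layer $\phi\circ L$.

Call $(x,S)$ *degenerate* if the cubics $\theta_1G$, $\theta_2G$ and $C$ are linearly dependent. This is the vanishing of minors that are analytic in $x$ and polynomial in $S$. Suppose $L$ is invertible and $\phi\circ L$ is balanced for some $(\Omega,p)$. By Lemma 3, $(x,LL^\top)$ is degenerate on an open set of $x$, and hence for every $x$.

It now suffices to find one nondegenerate pair. At its $x$, some minor is a nonzero polynomial in $S$. It remains a nonzero polynomial in $L$ after substituting $S=LL^\top$, and so it vanishes only on a null set.

Suppose instead that all pairs are degenerate. Work in a ball on which $D\phi$ has rank two, and fix $x$ and $\theta\ne0$. Take $v\perp\nabla g_\theta$ with $D\phi\,v\ne0$, and take $e$ with $e^\top\nabla g_\theta=1$. For $S=ve^\top+ev^\top$,

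$$
G(\theta')=2(\theta'^\top D\phi\,v)(\theta'^\top D\phi\,e).
$$

This form is nonzero and vanishes at $\theta$. Degeneracy gives $G\mid C$, so $C(\theta)=0$. Since $S\nabla g_\theta=v$, we get $v^\top\nabla^2g_\theta\,v=0$. By continuity, this holds for all $v\perp\nabla g_\theta$.

The level sets of $g_\theta$ in the ball thus have zero second fundamental form, so they are locally hyperplanes. By analyticity on $\mathbb R^d$, $g_\theta$ is constant on each whole hyperplane. Hyperplanes with different values are disjoint, and hence parallel. So each $\nabla g_\theta$ has constant direction on the ball.

There we can write $\phi_j=F_j(v_j^\top x)$, with $v_1,v_2$ linearly independent and $F_j'\ne0$. The gradient of $\phi_1+\phi_2$ also has constant direction, so $F_1'(v_1^\top x)/F_2'(v_2^\top x)$ is constant. The two arguments vary independently, so both derivatives are constant. Then $\phi$ is affine, a contradiction.

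**Part (b).** Write the two units as $\psi_j(w_j^\top a)$ with $|w_j|=1$, and put $\rho=w_1^\top w_2\in(-1,1)$. Where both $\psi_j'$ are nonzero, set $\xi_j=\theta_j\psi_j'$ and $\eta_j=\psi_j''/\psi_j'$. Then

$$
G_a=\xi_1^2+2\rho\,\xi_1\xi_2+\xi_2^2,
$$

$$
\tfrac12C_a=(\eta_1\xi_1+\eta_2\xi_2)\,G_a-(1-\rho^2)\,\xi_1\xi_2(\eta_1\xi_2+\eta_2\xi_1).
$$

A positive definite form cannot divide a nonzero product of real linear forms. Under balance, Lemma 3 therefore gives $\eta_1=\eta_2=0$ on an open set. Then $\psi$ is affine, a contradiction.

**Part (c).** By part (a), $\phi$ is affine. Up to additive constants, the logits of the layers $\phi\circ L$ then include $v^\top a$ for all $v$ in a nonempty open set of directions. Their paths are parallel to $v$, so $v^\top A$ is independent of $w^\top A$ whenever $w\perp v$.

Fix a unit vector $v$ in this set and any unit vector $w\perp v$. The pair $(v^\top A,w^\top A)$ is independent, and it stays independent after a small rotation. The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent and all their coefficients are nonzero, then the variables are Gaussian. Zero covariance after the rotation also makes the two variances equal. Every unit vector lies in the span of $v$ and some such $w$. So all unit projections of $A$ are Gaussian with the same variance. ∎

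## F Details for Example III

Let $\Omega$ be the identity component of the Lorentz group $SO(1,2)$. Write its elements as frames $(x,e_1,e_2)$, where $x_0^2-x_1^2-x_2^2=1$ and $x_0>0$. Define left-invariant vector fields by $X_ix=e_i$ and $X_ie_j=\delta_{ij}x$ for $i,j\in\{1,2\}$. Let $X_3$ rotate $(e_1,e_2)$ and fix $x$.

Give $\Omega$ the metric in which $X_1,\sqrt2X_2,X_3$ are orthonormal. The group is unimodular, so each $X_i$ has zero divergence. Take

$$
\phi=(x_1,x_2)/x_0,\qquad p\propto x_0^{-2}.
$$

The density is integrable, because $\int_0^\infty\sinh y\,\cosh^{-2}y\,dy<\infty$.

**Balance.** By rotational symmetry, it suffices to treat $g=x_1/x_0$, whose range is $(-1,1)$. Put $\omega_i=x_0e_{i1}-x_1e_{i0}$. Differentiation and the frame identities give

$$
X_ig=\omega_i/x_0^2,\qquad X_j\omega_i=e_{j0}e_{i1}-e_{j1}e_{i0},\qquad \omega_1^2+\omega_2^2=x_0^2-x_1^2\ge1.
$$

Let $F=\omega_1X_1+2\omega_2X_2$ and $K=\omega_1^2+2\omega_2^2$. Since $X_j\omega_i$ is antisymmetric in $i,j$, we have $\operatorname{div}F=0$ and $FK=0$. Moreover $V=x_0^2F/K$, so $\operatorname{div}(pV)=0$.

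Along a path, $K$ is constant and $x_0^2(1-g^2)\le K$. The path thus stays in a compact set while $g$ stays in a compact subinterval of $(-1,1)$. There are no critical points, so every path is complete. By Lemma 1, the layer is balanced and its projections are uniform.

**Failure of (1).** The vectors $v=X_1\phi$ and $w=X_2\phi$ are linearly independent, and the Gram matrix of the gradients is $vv^\top+2ww^\top$. A quarter turn of the frame leaves $\phi$ unchanged and changes this matrix to $2vv^\top+ww^\top$. The two matrices are not proportional. Equation (1) would make the Gram matrix a function of $\phi$ up to scale, so it fails after every affine change of the outputs. ∎
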